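# Sharp Logarithmic and Sublogarithmic Mask Thresholds for Convex Blind Deconvolution of Spread Signals

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine, to within a factor $1+o(1)$, how many random sign masks nuclear norm minimization needs for blind deconvolution in dimension $n$. The result holds when the masked signal is spread out and the kernel has small autocorrelation and a light-tailed power spectrum. The threshold is $\log_2 n$ for a Gaussian kernel and $\log n/\log\log n$ for a kernel with flat spectrum. Under a weaker assumption on the masked signal, and with roughly between $\log n$ and $\log^2 n$ masks, success is decided up to a vanishing margin by a test on individual frequencies.

## 1. Introduction

Two unknown signals cannot be separated from a single convolution without further information. Ahmed, Recht and Romberg [1] supplied that information through known subspaces and recovered the outer product of the signals by nuclear norm minimization. Tang and Recht [2] instead modulated one signal by several known random masks. Their main theorem states that $C\mu\log^3 n$ masks suffice, where $\mu$ is the spectral coherence of the unmasked signal, which we call the kernel. For a Gaussian kernel this is of order $\log^4 n$.

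Bahmani and Romberg [3] allowed subsampling, and Li and Xia [4] allowed noise and more general masks. Both require about $\mu\log^2 n\,\log(en/\mu)\log\log n$ masks. A different method, linear least squares, works with order $\log^2 n$ masks when the spectrum of the kernel has no zeros [5]. For the related problem of coded diffraction, Huang and Li [6] reached the optimal order $\log n$.

This work identifies what limits the program of [2] when $\mu$ is of order $\log n$ or smaller. Each frequency of the kernel is seen through the energy that the masked signals place at that frequency. If a single frequency receives too little energy, the program fails. We prove that, for the signals described in Section 3.1, this is asymptotically the only obstruction. The situation resembles that of isolated vertices in the connectivity of a random graph.

For a spread masked signal, this gives an explicit threshold. The guarantee of [2] improves from order $\log^4n$ to $(1+o(1))\log_2 n$ for Gaussian kernels, and from order $\log^3 n$ to $(1+o(1))\log n/\log\log n$ for flat spectra. Neither leading constant can be lowered for this program. Our hypotheses are narrower than those of [2], and we show that some restriction on each signal is necessary for the sublogarithmic conclusion.

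The proof uses the golfing scheme of Gross [7], but with a bounded number of steps. Rare weak frequencies are treated separately by an estimate of Rudelson and Vershynin [8].

## 2. Problem Setup

Let $x,z\in\mathbb R^n$ be nonzero and indexed by $\mathbb Z_n$. We normalize $\|x\|_2=\|z\|_2=1$. The masks $b^1,\dots,b^m\in\{\pm1\}^n$ have independent uniform entries, and we observe

$$y^i=x\circledast(b^i\odot z),\qquad i=1,\dots,m. \tag{1}$$

Here $\circledast$ is circular convolution and $\odot$ is the entrywise product.

Throughout, $\lambda=\log n$ and $\omega=e^{2\pi\mathrm i/n}$. Let $U=(n^{-1/2}\omega^{-kj})_{k,j}$ be the unitary Fourier matrix, and put

$$u_k=|(Ux)_k|,\qquad w_k=nu_k^2,\qquad \mu=\max_k w_k .$$

The power spectrum $w$ has average one, and $\mu$ is the coherence of [2].

## 3. Convex Blind Deconvolution

The data (1) are linear in $xz^T$. The program of [2] is

$$\underset{M\in\mathbb R^{n\times n}}{\text{minimize}}\ \|M\|_*\quad\text{subject to}\quad \sum_j M_{a-j,j}\,b^i_j=y^i_a\quad(a\in\mathbb Z_n,\ 1\le i\le m). \tag{2}$$

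We say that (2) *succeeds* if $xz^T$ is its unique minimizer, and *fails* if $xz^T$ is not a minimizer. Adding masks preserves success, and removing masks preserves failure.

### 3.1. Which Signals Are Covered?

**Definition.** Let $0<\gamma\le1$. The kernel $x$ is *$\gamma$-diffuse* if

$$\sum_{k:\ w_k>\lambda^{1-\gamma}}u_k^2\le\lambda^{-12}\qquad\text{and}\qquad \max_{d\ne0}\Big|\sum_a x_ax_{a+d}\Big|\le\lambda^{-\gamma}. \tag{3}$$

The signal $z$ is *spread* if $n\|z\|_\infty^2\le e^{\sqrt\lambda}$.

The first condition in (3) is automatic if $\mu\le\lambda^{1-\gamma}$. A kernel with flat spectrum, that is, with $\mu=1$, satisfies both conditions. A signal whose entries are bounded by a fixed multiple of their root mean square is spread for large $n$. A normalized Gaussian vector is spread with probability tending to one.

For $t>0$ and $w\ge0$, define

$$I_t(w)=\sup_{\theta\ge0}\,[\,t\log(1+\theta)-\theta w\,].$$

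This equals $t\log(t/w)-t+w$ for $0<w\le t$, and it vanishes for $w\ge t$. With the spectrum sorted as $w_{(1)}\ge\dots\ge w_{(n)}$, define

$$m_*(x)=\min\{t>0:\ I_t(w_{(k)})\ge1+\log k\ \text{ for all }1\le k\le n\}. \tag{4}$$

**Lemma 3.1.** *Let $x$ be a normalized standard Gaussian vector. With probability tending to one, $x$ is $\frac12$-diffuse, $\mu\le\lambda^{3/2}$, and $m_*(x)=(1+o(1))\log_2 n$.*

### 3.2. Main Results

The illumination of frequency $k$ is the vector $g_k\in\mathbb C^m$ with entries $g_{ki}=\sum_j b^i_jz_j\omega^{-kj}$. Set

$$\Theta=\max_{k:\ w_k>0}\ \frac{w_k}{\|g_k\|^2}\in(0,\infty].$$

**Theorem 3.2 (frequency test).** *Fix $0<\gamma\le1$ and $\beta>0$, let $n\ge n_0(\gamma,\beta)$, and let $\lambda^{1-\gamma/10}\le m\le\lambda^2$. For each fixed pair $(x,z)$, the following hold with probability at least $1-e^{-c(\gamma)m}-n^{-\beta}$, where $c(\gamma)>0$.*

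*(a) If $x$ is $\gamma$-diffuse, $\|z\|_\infty\le\lambda^{-\gamma}$, and $\Theta\le1-\lambda^{-\gamma/5}$, then (2) succeeds.*

*(b) If $\Theta\ge1+\lambda^{-\gamma/5}$, then (2) fails.*

**Theorem 3.3 (number of masks).** *Fix $0<\gamma\le1$ and $0<\varepsilon\le\frac12$. Suppose that $z$ is spread and $\mu\le\lambda^{3/2}$. As $n\to\infty$, uniformly over such pairs:*

*(a) If $x$ is $\gamma$-diffuse and $m\ge(1+\varepsilon)m_*(x)$, then (2) succeeds with probability $1-o(1)$.*

*(b) If $m\le(1-\varepsilon)m_*(x)$, then (2) fails with probability $1-o(1)$.*

**Corollary 3.4.** *Let $z$ be spread.*

1. *For a Gaussian kernel independent of the masks, the threshold of (2) is $(1+o(1))\log_2n$.*
2. *For a kernel with flat spectrum, the threshold is $(1+o(1))\log n/\log\log n$.*
3. *Fix $0\le a<1$ and $\gamma>0$. If $\mu\le\lambda^a$ and $x$ satisfies the second condition in (3), then $(1+o(1))\frac{\log n}{(1-a)\log\log n}$ masks suffice with probability $1-o(1)$.*

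Two examples show why both signals are restricted. Let $m\le(1-\varepsilon)\log_2n$.

- Take $z=e_0$. With probability $1-o(1)$, some $j\ne0$ has $b^i_j=b^i_0$ for all $i$. Then $e_j$ and a shift of $x$ produce the same data and the same nuclear norm. So a flat kernel needs at least $(1-o(1))\log_2n$ masks for this $z$, and the threshold depends on the masked signal.
- Take $n$ even and $x=(e_0+e_{n/2})/\sqrt2$, so that $\mu=2$. With probability $1-o(1)$, some $j$ has $b^i_j=b^i_{j+n/2}$ for all $i$. Adding a multiple of $e_j-e_{j+n/2}$ to $z$ then leaves the data unchanged. Hence (2) fails for generic $z$, and the autocorrelation condition cannot simply be dropped.

The lower bounds in Theorems 3.2 and 3.3 concern program (2), not all recovery methods.

## 4. Proof of the Frequency Test

In this section $n$ is large, and constants may depend on $\gamma$. We write $A\lesssim B$ for $A\le CB$. An event is *negligible* if, for every fixed $\beta$, its probability is at most $n^{-\beta}$ for large $n$.

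### 4.1. Reduction to Columns

Let $\Phi=[b^1,\dots,b^m]$, $B_i=\operatorname{diag}(b^i)$, $\chi_k=(\omega^{kj})_j$, and $G_k=\operatorname{diag}(\chi_k)\Phi$. Then

$$g_k=G_k^*z,\qquad \sum_kG_kG_k^*=nm\,I .$$

We may let $M$ be complex in (2). Taking real parts preserves feasibility and does not increase the nuclear norm, so the optimal value is unchanged.

Put $X=(UM)^T$, and multiply its columns by suitable unimodular constants. After a Fourier transform of the constraints, the program becomes

$$\text{minimize }\|X\|_*\quad\text{subject to}\quad G_k^*X_k=u_kg_k\quad(k\in\mathbb Z_n), \tag{5}$$

where $X_k$ is column $k$. The target is now $zu^T$. Write $P=I-zz^T$ and $Q=I-uu^T$.

### 4.2. Two Estimates

Set $s=\lfloor n\lambda^{-10}\rfloor$.

**Lemma 4.1.** *Let $m\le\lambda^2$. Outside a negligible event, every set $\Omega$ of at most $s$ frequencies and all $a_k\in\mathbb C^m$ satisfy*

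$$\Big|\,\Big\|\sum_{k\in\Omega}G_ka_k\Big\|^2-n\sum_{k\in\Omega}\|a_k\|^2\Big|\le\frac{Cn}{\lambda}\sum_{k\in\Omega}\|a_k\|^2 .$$

*In particular, $\|\sum_{k\in\Omega}G_kG_k^*\|\le2n$. The same bounds hold for every subcollection of the masks.*

*Proof.* For Hermitian $A$, let $\|A\|_{(s)}$ be the supremum of $|y^*Ay|$ over $s$-sparse unit vectors. We use the following estimate of Rudelson and Vershynin [8]; see also [9, Section 12.5]. If $f_1,\dots,f_n\in\mathbb C^n$ have entries bounded by $D$, and the $\epsilon_j$ are independent signs, then

$$\mathbb E\Big\|\sum_j\epsilon_jf_jf_j^*\Big\|_{(s)}\le CD\sqrt s\,\log^2n\ \Big\|\sum_jf_jf_j^*\Big\|_{(s)}^{1/2}.$$

Applied to the columns of $U$, it gives $\mathbb E\|U\operatorname{diag}(\epsilon)U^*\|_{(s)}\le C\lambda^2\sqrt{s/n}$.

This norm is convex in $\epsilon$. It is also $\sqrt{s/n}$-Lipschitz, because $\|U^*y\|_\infty\le\sqrt{s/n}$ for $s$-sparse unit $y$. A convex $1$-Lipschitz function of independent signs exceeds its mean by $t$ with probability at most $Ce^{-ct^2}$ (Talagrand's inequality; see [10]). Take $t=\lambda^2$ and a union bound over pairs of masks. Outside a negligible event,

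$$\|UB_iB_{i'}U^*\|_{(s)}\le C\lambda^{-3}\qquad(i\ne i').$$

Let $a^i=(a_{ki})_k$, extended by zero outside $\Omega$. Then $\sum_kG_ka_k=\sqrt n\sum_iB_iU^*a^i$. In its squared norm, the terms $i=i'$ give $n\sum\|a_k\|^2$. The other terms total at most $Cn\lambda^{-3}m\sum\|a_k\|^2$ in absolute value. For subcollections, pad the $a_k$ with zeros. ∎

Let $p=\lceil\lambda\rceil$ and $\|Z\|_L=(\mathbb E\|Z\|^{2p})^{1/2p}$. Taking a maximum of $n$ variables costs only a constant factor in this norm. By Markov's inequality, if $\|Z\|_L\lesssim\lambda^{-c}t$ for a fixed $c>0$, then the event $\|Z\|>t$ is negligible.

The next lemma follows the creation and annihilation operator method of [11, 12]. We claim no novelty for it, and prove the version we need.

**Lemma 4.2.** *Let $Z=\sum_\alpha\epsilon_\alpha A_\alpha$, where the $\epsilon_\alpha$ are independent signs and the $A_\alpha$ are fixed $d_1\times d_2$ matrices with $d_1+d_2\le n^3$. Put*

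$$\sigma^2=\max\Big\{\Big\|\sum A_\alpha A_\alpha^*\Big\|,\Big\|\sum A_\alpha^*A_\alpha\Big\|\Big\},\qquad \tau=\sup_{t\text{ complex},\ \|t\|_2=1}\Big\|\sum t_\alpha A_\alpha\Big\|_F .$$

*Then $\|Z\|_L\lesssim\sigma+\tau\sqrt\lambda$.*

*Proof.* Hermitian dilation preserves $\sigma$ and increases $\tau$ by at most a factor $\sqrt2$. So assume that the $A_\alpha$ are Hermitian.

Expand a vector-valued function of the signs as $f=\sum_Jf_J\epsilon^J$, where $\epsilon^J=\prod_{\alpha\in J}\epsilon_\alpha$. Multiplication by $Z$ equals $Z_++Z_+^*$, where

$$Z_+f=\sum_J\sum_{\alpha\notin J}A_\alpha f_J\,\epsilon^{J\cup\alpha}.$$

Expanding the square gives

$$\mathbb E\|Z_+f\|^2\le\sigma^2\,\mathbb E\|f\|^2+\sum_J\sum_{\alpha,\alpha'\notin J}\langle A_\alpha f_{J\cup\alpha'},A_{\alpha'}f_{J\cup\alpha}\rangle,$$

where we have added the nonnegative terms with $\alpha=\alpha'$.

Fix $J$ and put $\eta_{r,c,c'}=\sum_{\alpha\notin J}\overline{(A_\alpha)_{rc}}\,(f_{J\cup\alpha})_{c'}$. The inner sum equals $\sum_{r,c,c'}\eta_{r,c,c'}\overline{\eta_{r,c',c}}$. It is therefore at most

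$$\sum_{r,c,c'}|\eta_{r,c,c'}|^2\le\tau^2\sum_{\alpha\notin J}\|f_{J\cup\alpha}\|^2 .$$

Summing over $J$ shows that $Z_+$ has $L^2$ operator norm at most $(\sigma^2+p\tau^2)^{1/2}$ on polynomials of degree at most $p$. The same holds for $Z_+^*$, which lowers degree. Hence

$$\mathbb E\operatorname{tr}Z^{2p}=\sum_c\mathbb E\|Z^pe_c\|^2\le n^3\,\big(4(\sigma^2+p\tau^2)\big)^p .$$

Taking $2p$-th roots proves the lemma. ∎

We also use standard decoupling [10, Section 6.1], whose proof applies to matrix coefficients. If $\epsilon'$ is an independent copy of $\epsilon$, then

$$\Big\|\sum_{\alpha\ne\alpha'}\epsilon_\alpha\epsilon_{\alpha'}C_{\alpha\alpha'}\Big\|_L\le4\,\Big\|\sum_{\alpha,\alpha'}\epsilon_\alpha\epsilon'_{\alpha'}C_{\alpha\alpha'}\Big\|_L . \tag{6}$$

### 4.3. One Batch of Masks

Assume that $x$ is $\gamma$-diffuse and $\|z\|_\infty\le\lambda^{-\gamma}$. Put

$$K=\lambda^{1-\gamma},\qquad \delta=\lambda^{-\gamma/3}.$$

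Call $k$ *light* if $w_k\le K$, and let $\tilde u$ be the restriction of $u$ to the light frequencies.

In this subsection $\Phi$, $G_k$ and $g_k$ refer to a batch of $m_1$ masks, where $\lambda^{1-\gamma/10}\lesssim m_1\le\lambda^2$. Let $\mathcal G$ be the set of light $k$ with $\|g_k\|^2\ge m_1/2$. For $k\in\mathcal G$, let $\Pi_k=I-g_kg_k^*/\|g_k\|^2$. Define $n\times n$ matrices $W$ (by its columns) and $T$ by

$$W_k=\tilde u_k\Big(\frac{G_kg_k}{m_1}-z\Big),\qquad T=\frac1{m_1}\sum_{k\in\mathcal G}u_k^2\,G_k\Pi_kG_k^* .$$

Note that $T$ is positive semidefinite and $Tz=0$.

**Lemma 4.3.** *Outside the union of a negligible event and an event of probability at most $\lambda^{13}e^{-m_1/24}$:*

1. *at most $n\lambda^{-13}$ light frequencies lie outside $\mathcal G$;*
2. *$\|W\|\le\delta$;*
3. *$\|T-P\|\le2\delta$.*

*Moreover, for each fixed $r\in\mathbb C^n$, outside a negligible event,*

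$$\max_k\|G_k^*r\|\le\lambda^{\gamma/10}\sqrt{m_1}\,\|r\|. \tag{7}$$

*Proof.* For fixed $k$, the variables $|g_{ki}|^2$ are independent and nonnegative, with mean $1$ and second moment at most $3$. The lower-tail Chernoff bound gives $\mathbb P(\|g_k\|^2<m_1/2)\le e^{-m_1/24}$. Markov's inequality proves item 1.

Put $\rho=1+\lambda/m_1$. Then

$$\rho\lesssim\lambda^{\gamma/10},\qquad \sqrt{K\rho/m_1}\lesssim\lambda^{-2\gamma/5}.$$

For a fixed matrix $N$ with $n$ columns and at most $n$ rows, Lemma 4.2 gives

$$\|N\Phi\|_L\lesssim\|N\|_F+\sqrt{m_1\rho}\,\|N\|. \tag{8}$$

Taking $N$ to be a single row gives $\|\max_k\|G_k^*r\|\,\|_L\lesssim\sqrt{m_1\rho}\,\|r\|$. This proves (7).

Let $R=\sum_k\tilde u_k^2\chi_k\chi_k^*$ and $R^\circ=R-R_{00}I$. By (3),

$$\|R\|\le K,\qquad 1-\lambda^{-12}\le R_{00}\le1,\qquad |R^\circ_{jj'}|\le2\lambda^{-\gamma},\qquad \|R^\circ e_j\|^2\le K .$$

Below, primes on masks and on quantities built from them denote an independent copy.

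*The matrix $W$.* By (6), it suffices to bound the matrix with entries

$$Z_{jk}=\frac1{m_1}\sum_ib^i_j\,\omega^{kj}\,\Gamma_{ki},\qquad \Gamma_{ki}=\tilde u_kg'_{ki}.$$

Condition on $\Phi'$ and apply Lemma 4.2. Orthogonality of the characters gives

$$\sigma^2\le\frac{K}{m_1^2}\max_k\|g_k'\|^2,\qquad \tau=\frac{\|\Gamma\|}{m_1}.$$

Here $\Gamma=N\Phi'$ with $N_{kj}=\tilde u_k\omega^{-kj}z_j$. We have $\|N\|_F\le1$ and

$$\|N\|^2=\|\operatorname{diag}(z)R\operatorname{diag}(z)\|\le\|z\|_\infty^2+2\lambda^{-\gamma}\le3\lambda^{-\gamma},$$

where the off-diagonal part is bounded by its Frobenius norm. Using (8) for $\sigma$ and $\tau$, we obtain

$$\|W\|_L\lesssim\sqrt{K\rho/m_1}+\lambda^{-\gamma/2}\rho\lesssim\lambda^{-2\gamma/5}.$$

This proves item 2.

*The matrix $T$.* First consider

$$S=\frac1{m_1}\sum_k\tilde u_k^2G_kG_k^*=\frac1{m_1}\sum_iB_iRB_i .$$

We have $S=Z^*Z$ for $Z=m_1^{-1/2}\sum_{i,j}b^i_j(e_i\otimes R^{1/2}e_j)e_j^T$. For this $Z$, $\sigma^2\le\max\{1,K/m_1\}$ and $\tau^2\le1/m_1$. Hence $\|\,\|S\|^{1/2}\|_L\lesssim\sqrt\rho$.

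Next, (6) bounds $\|S-R_{00}I\|_L$ by $4\|m_1^{-1}\sum_iB_iR^\circ B_i'\|_L$. Condition on $\Phi'$. Since $(R^\circ)^2\preceq KR+I$, the parameters in Lemma 4.2 satisfy

$$\sigma^2\le\frac{K\|S'\|+K}{m_1},\qquad \tau=\frac1{m_1}\max_j\|\operatorname{diag}(R^\circ_{j,\cdot})\Phi'\| .$$

The preceding bound on $S$ and (8) give

$$\|S-R_{00}I\|_L\lesssim\sqrt{K\rho/m_1}+\lambda^{-\gamma}\rho\lesssim\lambda^{-2\gamma/5}.$$

So $\|S-R_{00}I\|\le\delta$ outside a negligible event.

Finally, for a unit vector $v\perp z$,

$$0\le v^*(S-T)v=\frac1{m_1}\sum_{k\notin\mathcal G}\tilde u_k^2\|G_k^*v\|^2+\sum_{k\in\mathcal G}\frac{u_k^2\,|v^*G_kg_k|^2}{m_1\|g_k\|^2}\le\frac{2K}{m_1}+2\|W\|^2 .$$

The first sum is bounded using item 1 and Lemma 4.1. The second uses $v^*W_k=u_kv^*G_kg_k/m_1$. Therefore

$$\|T-P\|\le\delta+\lambda^{-12}+2K/m_1+2\delta^2\le2\delta .\qquad∎$$

The next lemma lets us stop golfing when the residual is an inverse power of $\log n$. It uses the familiar passage from a restricted isometry bound to an $\ell_1$–$\ell_2$ inequality; see [9].

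**Lemma 4.4.** *Suppose the conclusions of Lemma 4.1 and item 3 of Lemma 4.3 hold. If $G_k^*H_k=0$ for all $k$, then*

$$\|PHu\|\le3\lambda^5\,\|PHQ\|_* .$$

*Proof.* Write $H=zh^T+vu^T+E$, where $h^T=z^TH$, $v=PHu$ and $E=PHQ$. For $k\in\mathcal G$, the equation $G_k^*H_k=0$ gives

$$c_k:=u_k\Pi_kG_k^*v=-\Pi_kG_k^*E_k .$$

For unit vectors $y,q$, the Cauchy–Schwarz inequality gives $\sum_k|q_k|\,\|G_k^*y\|\le\sqrt{nm_1}$. Applying this to the singular value decomposition of $E$, we get

$$\sum_{k\in\mathcal G}\|c_k\|\le\sqrt{nm_1}\,\|E\|_* .$$

On the other hand, $\sum\|c_k\|^2=m_1v^*Tv\ge(1-2\delta)m_1\|v\|^2$. By Lemma 4.1, the $s$ largest terms contribute at most $2K\|v\|^2$. The remaining terms therefore contribute at least $m_1\|v\|^2/4$. They also contribute at most $(\sum\|c_k\|)^2/s$. Thus $\|v\|\le2\sqrt{n/s}\,\|E\|_*\le 3\lambda^5\|E\|_*$. ∎

### 4.4. Proof of Theorem 3.2

**Part (a).** Let $L_0=\lceil18/\gamma\rceil$. Form disjoint batches $0,\dots,L_0$ of $m_1=\lfloor m/(L_0+1)\rfloor$ masks each. A superscript $(l)$ refers to batch $l$. The symbols $G_k$ and $g_k$ without a superscript again refer to all $m$ masks.

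We work on the event where Lemma 4.1 holds and items 1–3 of Lemma 4.3 hold for every batch. We build a dual certificate in three parts, taking unspecified columns to be zero.

*Typical frequencies.* For $k\in\mathcal G^{(0)}$, put

$$Y^{(0)}_k=u_k\,G_k^{(0)}g_k^{(0)}/\|g_k^{(0)}\|^2 .$$

Then $z^TY^{(0)}_k=u_k$ for these $k$. The matrix $PY^{(0)}$ is obtained from $PW^{(0)}$ by scaling columns by numbers in $[0,2]$. Hence $\|PY^{(0)}\|\le2\delta$.

*Exceptional frequencies.* Let $\mathcal E$ be the complement of $\mathcal G^{(0)}$. By (3) and item 1 of Lemma 4.3,

$$|\mathcal E|\le s,\qquad \sum_{k\in\mathcal E}u_k^2\le2\lambda^{-12}.$$

For $k\in\mathcal E$ with $u_k>0$, use all the masks and put

$$Y^{\mathcal E}_k=u_kG_kg_k/\|g_k\|^2 .$$

Again $z^TY^{\mathcal E}_k=u_k$. Lemma 4.1 holds uniformly over sets, so it applies to the random set $\mathcal E$. It gives

$$\|Y^{\mathcal E}\|^2\le(1+C/\lambda)\,\Theta\le1,\qquad \|Y^{\mathcal E}u\|\le2\lambda^{-6}.$$

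*Golfing.* Start from $r_0=-PY^{(0)}u$. For $1\le l\le L_0$, put

$$Y^{(l)}_k=\frac{u_k}{m_1}\,G_k^{(l)}\Pi_k^{(l)}G_k^{(l)*}r_{l-1}\quad(k\in\mathcal G^{(l)}),\qquad r_l=r_{l-1}-T^{(l)}r_{l-1}.$$

Then $z^TY^{(l)}=0$ and $Y^{(l)}u=r_{l-1}-r_l$. Each $r_l$ is orthogonal to $z$, and $\|r_l\|\le(2\delta)^{l+1}$. In particular, $\|r_{L_0}\|\le\lambda^{-6}$.

The vector $r_{l-1}$ depends only on earlier batches. So (7) holds for it in batch $l$, outside a further negligible event. For unit $y$, the Cauchy–Schwarz inequality then gives

$$\|y^*Y^{(l)}\|^2\le\frac{\max_k\|G_k^{(l)*}r_{l-1}\|^2}{m_1}\;y^*T^{(l)}y\le2\lambda^{\gamma/5}\|r_{l-1}\|^2 .$$

*Conclusion.* Let $Y=Y^{\mathcal E}+\sum_{l=0}^{L_0}Y^{(l)}$. Each column $Y_k$ lies in the range of $G_k$, and $z^TY=u^T$. Since $PYu=PY^{\mathcal E}u-r_{L_0}$, we have

$$\|PYu\|\le3\lambda^{-6},\qquad \|PY\|\le\sqrt\Theta+C\lambda^{-7\gamma/30}\le1-\tfrac13\lambda^{-\gamma/5}.$$

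Let $zu^T+H$ be feasible for (5), and decompose $H=zh^T+vu^T+E$ as in Lemma 4.4. Since $\langle Y,H\rangle=0$,

$$\langle zu^T,H\rangle=-\langle PYu,v\rangle-\langle PYQ,E\rangle .$$

The subgradient inequality for the nuclear norm, together with Lemma 4.4 for batch $0$, yields

$$\|zu^T+H\|_*-1\ \ge\ \operatorname{Re}\langle zu^T,H\rangle+\|E\|_*\ \ge\ \big(\tfrac13\lambda^{-\gamma/5}-9\lambda^{-1}\big)\|E\|_* .$$

The right side is positive unless $E=0$.

If $E=0$, then $v=0$ by Lemma 4.4, and feasibility gives $h_kg_k=0$ for all $k$. Since $\Theta<\infty$, the vector $h$ vanishes on the support of $u$. The nuclear norm is then $(1+\|h\|^2)^{1/2}$, which exceeds $1$ unless $H=0$. So $zu^T$ is the unique minimizer.

The excluded events have total probability at most $e^{-c(\gamma)m}+n^{-\beta}$.

**Part (b).** Choose $k$ attaining $\Theta$, and put $f=G_k(G_k^*G_k)^{-1}g_k$. Lemma 4.1 with $\Omega=\{k\}$ gives

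$$\|f\|^2\le\frac{\|g_k\|^2}{(1-C/\lambda)\,n}<u_k^2 .$$

Since $G_k^*(f-z)=0$, the matrix $zu^T+t(f-z)e_k^T$ is feasible. Its nuclear norm is at most

$$\|u-te_k\|+t\|f\|=1-t(u_k-\|f\|)+O(t^2).$$

This is less than $1$ for small $t>0$. ∎

## 5. Counting the Masks

### 5.1. Preliminaries

The function $I$ is jointly homogeneous: $I_{at}(aw)=aI_t(w)$. For $t'\ge t\ge w>0$, the formula $I_t(w)=\int_w^t\log(r/w)\,dr$ gives

$$I_{t'}(w)\ge I_t(w)+I_{t'}(t). \tag{9}$$

Suppose $\mu\le\lambda^{3/2}$. At least $n/(2\mu)$ frequencies have $w_k\ge\frac12$, so $I_{m_*}(\frac12)\ge\log(n/2\mu)$. Also $I_t(\mu)\ge t$ for $t\ge e^2\mu$. Therefore

$$(1-o(1))\frac{\lambda}{\log\lambda}\le m_*\le e^2\mu+\lambda+1. \tag{10}$$

It follows that

$$I_{m_*}(\lambda^{-2})>1+\lambda . \tag{11}$$

It also follows that $\lceil(1+\varepsilon)m_*\rceil$ and $\lfloor(1-\varepsilon)m_*\rfloor$ lie in the range of Theorem 3.2. By monotonicity, it suffices to treat these two values of $m$.

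Let $q(d)=\sum_jz_j^2\omega^{dj}$, and call $d\in\mathbb Z_n$ *resonant* if $|q(d)|>\lambda^{-3}$. For spread $z$, Parseval's identity gives $\sum_d|q(d)|^2\le e^{\sqrt\lambda}$. So there are at most $\lambda^6e^{\sqrt\lambda}$ resonant values.

Call $k$ *regular* if $2k$ is not resonant. Call $k,l$ *coupled* if $k+l$ or $k-l$ is resonant. For large $n$, at most $e^{2\sqrt\lambda}$ frequencies are irregular, and each frequency is coupled to at most $e^{2\sqrt\lambda}$ frequencies, including itself.

**Lemma 5.1.** *Let $z$ be spread and $m\le\lambda^2$. Uniformly for $0\le\theta\le\lambda^5$:*

1. *$\mathbb Ee^{-\theta\|g_k\|^2}\le(1+o(1))(1+2\theta)^{-m/2}$ for every $k$;*
2. *$\mathbb Ee^{-\theta\|g_k\|^2}=(1+o(1))(1+\theta)^{-m}$ for regular $k$;*
3. *$\mathbb Ee^{-\theta(\|g_k\|^2+\|g_l\|^2)}=(1+o(1))(1+\theta)^{-2m}$ for regular, uncoupled $k,l$.*

*Proof.* For one mask, regard $g_{ki}$ as a vector in $\mathbb R^2$ and $(g_{ki},g_{li})$ as a vector in $\mathbb R^4$. Let $\Sigma$ be the covariance of the vector in question.

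Replace the signs one at a time by standard Gaussians. The third derivatives of $y\mapsto e^{-\theta\|y\|^2}$ are $O(\lambda^8)$. By Taylor's theorem, the expectation changes by at most $C\lambda^8\sum_j|z_j|^3\le n^{-1/3}$.

The Gaussian expectation is $\det(I+2\theta\Sigma)^{-1/2}$, which is at least $c\lambda^{-10}$. So the relative error is $O(n^{-1/4})$.

In item 1, $\operatorname{tr}\Sigma=1$, so the determinant is at least $1+2\theta$. For items 2 and 3, note that $\mathbb Eg_{ki}\overline{g_{li}}=q(l-k)$ and $\mathbb Eg_{ki}g_{li}=q(-k-l)$. Hence $\Sigma=\frac12I+O(\lambda^{-3})$, which gives the stated values for one mask with relative error $O(\lambda^{-3})$. Raise these estimates to the power $m\le\lambda^2$. ∎

### 5.2. Proof of Theorem 3.3

**Part (a).** Let $m=\lceil(1+\varepsilon)m_*\rceil$ and $a=1+\varepsilon/2$. Consider the frequency $k$ of rank $j$ in the sorted spectrum, and put $w=\max\{w_k,\lambda^{-2}\}$. By (4) and (11), $I_{m_*}(w)\ge1+\log j$. In particular $w<m_*$, so (9) gives

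$$I_m(aw)\ge a\log j+c\,m_*,\qquad c=I_{1+\varepsilon}(a)>0 .$$

Set $\theta=m/(aw)-1$, which lies in $[0,\lambda^4]$. If $k$ is regular, Markov's inequality and item 2 of Lemma 5.1 give

$$\mathbb P(\|g_k\|^2\le aw)\le2e^{-I_m(aw)}.$$

If $k$ is irregular, item 1 with $\theta/2$ in place of $\theta$ gives the bound $2e^{-I_m(aw)/2}$. Therefore

$$\mathbb P(\Theta>1/a)\le2e^{-cm_*}\sum_{j\ge1}j^{-a}+2e^{2\sqrt\lambda-cm_*/2}=o(1).$$

A spread signal satisfies $\|z\|_\infty\le\lambda^{-\gamma}$ for large $n$, so Theorem 3.2(a) applies.

**Part (b).** Let $m=\lfloor(1-\varepsilon)m_*\rfloor$. Some constraint in (4) holds with equality, say

$$I_{m_*}(w)=1+\log j,\qquad w=w_{(j)}.$$

By (11), $w>\lambda^{-2}$. In view of Theorem 3.2(b), it suffices to find, with probability $1-o(1)$, a frequency $k$ among the $j$ largest such that $\|g_k\|^2\le(1-\varepsilon/8)w$.

If $m\le(1-\varepsilon/4)w$, the largest frequency works. Indeed, $\|g_k\|^2$ has mean $m$ and variance at most $2m$, so Chebyshev's inequality applies.

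Now suppose $m>(1-\varepsilon/4)w$, and put $a=1-\varepsilon/2$. Applying (9) with $t'=am_*$ and $t=m$ gives

$$0\le I_m(aw)\le1+\log j-c\,m_*,\qquad c=I_a(1-\varepsilon)>0. \tag{12}$$

Thus $j\ge e^{cm_*-1}$, which is much larger than $e^{2\sqrt\lambda}$. The set $\Omega$ of regular frequencies among the $j$ largest therefore has at least $j/2$ elements.

Put $\theta=m/(aw)-1\ge\varepsilon/4$ and $\eta=\min\{\varepsilon/4,c/2\}$. For $k\in\Omega$, define

$$V_k=e^{-\theta\|g_k\|^2}\,\mathbf 1\big\{(1-\eta)aw\le\|g_k\|^2\le(1+\eta)aw\big\}.$$

We first show that the indicator removes little mass. Tilt the law of $g_k$ by $e^{-\theta\|g_k\|^2}$. Apply item 2 of Lemma 5.1 at $\theta$ and at $(1+\theta)/(1\pm\eta)-1$, all of which lie in $[0,\lambda^5]$. Chernoff's bound shows that the two excluded tails have tilted probabilities at most

$$2e^{-m(\eta-\log(1+\eta))}\qquad\text{and}\qquad 2e^{m(\eta+\log(1-\eta))}.$$

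Both tend to zero. Hence $\mathbb EV_k=(1+o(1))(1+\theta)^{-m}$.

Let $V=\sum_{k\in\Omega}V_k$. Each $V_k$ is at most $D=e^{-\theta(1-\eta)aw}$. Since $\theta aw\le m$, (12) gives

$$\frac{\mathbb EV}{D}\ge\frac j4\,e^{-I_m(aw)-\eta m}\ge\frac1{4e}\,e^{cm_*/2}.$$

For uncoupled pairs, drop the indicators and use item 3 of Lemma 5.1. For coupled pairs, use $V_kV_l\le DV_k$. We obtain

$$\mathbb EV^2\le(1+o(1))(\mathbb EV)^2+e^{2\sqrt\lambda}D\,\mathbb EV=(1+o(1))(\mathbb EV)^2 .$$

So $V>0$ with probability $1-o(1)$. On this event, some $k\in\Omega$ has $\|g_k\|^2\le(1+\eta)aw\le(1-\varepsilon/4)w$. ∎

### 5.3. Proofs of Lemma 3.1 and Corollary 3.4

*Proof of Lemma 3.1.* Write $x=\xi/\|\xi\|$, with $\xi$ standard Gaussian. The variables $|(U\xi)_k|^2$ for $0<k<n/2$ are independent standard exponentials. Up to conjugate symmetry, at most two other Fourier coefficients remain, and they are real standard Gaussians. With probability $1-o(1)$, we have $w_k=(1+o(1))|(U\xi)_k|^2$ uniformly in $k$.

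For each fixed $\theta\in(0,1)$, Markov's inequality then shows that, with probability $1-o(1)$,

$$\sum_ke^{\theta w_k}\le\lambda n. \tag{13}$$

With $\theta=\frac12$, this gives $\mu\le\lambda^{3/2}$. It also bounds the first sum in (3), for $\gamma=\frac12$, by $\lambda^{3/2}e^{-\sqrt\lambda/2}\le\lambda^{-12}$.

For $d\ne0$, the quadratic form $\sum_a\xi_a\xi_{a+d}$ has mean zero and fourth moment $O(n^2)$. A union bound shows that all these forms are at most $n^{4/5}$ in absolute value with probability $1-o(1)$. This gives the second condition in (3).

By (13), $\theta w_{(k)}\le\log(\lambda n)-\log k$. Hence

$$I_t(w_{(k)})\ge t\log(1+\theta)-\log(\lambda n)+\log k .$$

It follows that $m_*\le(1+o(1))\lambda/\log(1+\theta)$, and $\theta$ may be taken arbitrarily close to $1$.

Conversely, fix a small $\eta>0$ and let $t=(1-\eta)\log_2n$. By binomial concentration, with probability $1-o(1)$ the number $j$ of frequencies with $w_k\ge t/2$ is at least $n^{1-\eta/2}e^{-t/2}$. Then

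$$I_t(w_{(j)})\le I_t(t/2)=(1-\eta)\lambda-t/2<\log j .$$

So $m_*>t$. ∎

*Proof of Corollary 3.4.* Item 1 follows from Lemma 3.1 and Theorem 3.3 by conditioning on $x$.

In item 3, the kernel is $\min\{\gamma,1-a\}$-diffuse. The inequality $I_t(w_{(k)})\ge t(\log(t/\mu)-1)$ gives

$$m_*\le(1+o(1))\frac{\lambda}{(1-a)\log\lambda},$$

and Theorem 3.3(a) applies.

A kernel with flat spectrum has zero autocorrelation at every nonzero lag. Item 2 therefore follows from item 3 with $a=0$, the lower bound in (10), and Theorem 3.3(b). ∎
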